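# Deciding Differential Privacy for DiPWhile Programs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy is undecidable for general probabilistic programs. Barthe, Chadha, Jagannath, Sistla and Viswanathan proved it decidable for the language DiPWhile. Programs in this language have finitely many inputs and outputs. They may use real and integer variables, linear arithmetic and Laplace noise, but may not assign to these variables inside loops. The procedure decides $(t\epsilon,\delta(\epsilon))$-differential privacy for rational $t$ and all $\epsilon$ in a rational interval, and returns a counter-example when privacy fails. It requires $\delta$ and any user-defined distributions to be definable in the McCallum–Weispfenning fragment of the theory of the reals with exponentiation.

This paper gives a short proof of that theorem. We draw all Laplace noise before the program starts, which turns the program into a mixture of finitely many finite Markov chains. One elementary induction computes the weights of the mixture, for continuous and discrete noise alike. The only substantial results we quote are the two decision procedures of McCallum–Weispfenning and Tarski. A short addendum removes the ban on comparing integer with real variables.

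## 1 Introduction

Differential privacy [9] limits how much the output of a randomized computation can reveal about one individual. Privacy proofs are easy to get wrong, as the flawed variants of the Sparse Vector Technique show [10], so one would like to check them automatically.

Barthe, Chadha, Jagannath, Sistla and Viswanathan [3] showed that this is impossible in general. They also showed that it is possible for a language called DiPWhile, whose programs have finite input and output sets and do not assign to real or integer variables inside loops. Their method expresses each output probability, as a function of $\epsilon$, in a fragment of real arithmetic with exponentiation that McCallum and Weispfenning [11] proved decidable.

The difficulty lies in obtaining these expressions. The proof in [3] builds a Markov chain whose transitions are conditional probabilities of linear constraints, and argues that this chain agrees with the usual semantics. It then evaluates the probabilities twice. For integers it quotes a decomposition into simple linear sets. For reals it quotes a decomposition of polyhedra and analyzes iterated integrals of polynomials times exponentials.

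Two observations let us drop this machinery.

1. The noise can be drawn in advance. The program only asks for the signs of finitely many affine functions of the noise. Once these signs are fixed, it is an ordinary finite Markov chain.
2. The probability of a sign pattern is a product of sums or integrals of $e^{-\epsilon\ell}$ over polyhedra, with $\ell$ affine. If we always eliminate a variable that occurs in $\ell$, the integrand stays a pure exponential, and the same formula serves for sums and integrals.

**Contributions.**

- We prove the decidability theorem of [3] under its original hypotheses, including the computation of counter-examples (Theorem 7). The proof uses no lemma from [3] and quotes no theorem about polyhedra or semilinear sets.
- We show that the theorem remains true when integer and real variables may be compared (Corollary 8). The authors of [3] exclude such comparisons because it was unclear whether their probabilities have computable closed forms.

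We claim no improvement in running time. The individual techniques are classical, and Section 8 credits them.

## 2 Primer on differential privacy

Let $\mathcal U$ and $\mathcal V$ be finite sets of inputs and outputs, and let $\Phi\subseteq\mathcal U\times\mathcal U$ be a symmetric *adjacency relation*.

**Definition 1.** A randomized program $P$ is *$(\epsilon,\delta)$-differentially private* with respect to $\Phi$ if, for all $(u,u')\in\Phi$ and $O\subseteq\mathcal V$,
$$\mathsf{Prob}(P(u)\in O)\le e^{\epsilon}\,\mathsf{Prob}(P(u')\in O)+\delta .$$

**Laplace mechanism.** The distribution $\mathsf{Lap}(\lambda,\mu)$ on $\mathbb R$ has density $\frac{\lambda}{2}e^{-\lambda|x-\mu|}$. For an integer $\mu$, the distribution $\mathsf{DLap}(\lambda,\mu)$ on $\mathbb Z$ has mass function $\frac{1-e^{-\lambda}}{1+e^{-\lambda}}e^{-\lambda|x-\mu|}$.

**Exponential mechanism.** Given a score $F(d)$ for each $d$ in a finite set, this mechanism [12] picks $d$ with probability proportional to $e^{\lambda F(d)}$.

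## 3 Motivating Example

**Sparse Vector Technique.** Consider the instance with two query answers $q_1,q_2$ and threshold $0$. It samples a noisy threshold and reports the first noisy answer that reaches it.

Draw $X_0\sim\mathsf{Lap}(\epsilon/2,0)$ and $X_1,X_2\sim\mathsf{Lap}(\epsilon/4,0)$ at the outset, whether or not $X_2$ will be needed. The run is then determined by the signs of $q_1+X_1-X_0$ and $q_2+X_2-X_0$. If the program also tossed coins in a loop, these signs would determine a finite Markov chain instead of a single run. Fixing the signs of $X_0,X_1,X_2$ as well leaves a polyhedron on which the density is proportional to $e^{-\epsilon\ell}$, with $\ell$ linear.

To see how such an exponential is integrated, take the triangle $y,s\ge0$, $y+s<b$, where $b$ is a positive integer. Eliminating $s$ gives
$$\int e^{-\epsilon(y+s)}=\frac1D\int_{0\le y<b}\bigl(e^{-\epsilon y}-e^{-\epsilon b}\bigr)=\frac{1-e^{-\epsilon b}}{D^2}-\frac{b\,e^{-\epsilon b}}{D},$$
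with $D=\epsilon$. The same line computes the sum over the integer points of the triangle if we put $D=1-e^{-\epsilon}$. In the term $e^{-\epsilon b}$ no variable is left in the exponent, and all we need is the size $b$ of a bounded region. These are the two cases of Lemma 4.

## 4 Preliminaries

### 4.1 The Computational Problem

An instance of the **Differential Privacy** problem consists of a program $P_\epsilon$ with parameter $\epsilon$, a relation $\Phi$, a rational $t>0$, an interval $I\subseteq(0,\infty)$ with rational or infinite end-points, and a function $\delta:I\to[0,1]$. The question is whether $P_\epsilon$ is $(t\epsilon,\delta(\epsilon))$-differentially private for every $\epsilon\in I$. The **Fixed Parameter Differential Privacy** problem is the special case in which $I$ is one rational point and $\delta$ is a rational constant.

A *counter-example* is a tuple $(u,u',O,\epsilon_0)$ with $(u,u')\in\Phi$, $O\subseteq\mathcal V$ and $\epsilon_0\in I$ such that
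$$\mathsf{Prob}(P_\epsilon(u)\in O)>e^{t\epsilon}\,\mathsf{Prob}(P_\epsilon(u')\in O)+\delta(\epsilon)\tag{1}$$
holds at $\epsilon=\epsilon_0$. When $\delta$ is identically $0$, the set $O$ is required to be a singleton.

### 4.2 Reals with exponentials

A *formula* is a first-order formula over the ordered field $\mathbb R$, with rational constants, in which $\epsilon$ and $e^\epsilon$ may occur as terms. The variable $\epsilon$ is not quantified, and no other variable is exponentiated.

**Theorem 2** (McCallum–Weispfenning [11]). *Given a formula $\varphi(\epsilon)$ with no other free variable, one can decide whether some real $\epsilon$ satisfies it.*

We also use Tarski's theorem [17]: every first-order formula over the ordered field $\mathbb R$ can be effectively converted to an equivalent quantifier-free one.

A function $f:I\to\mathbb R$ is *definable* if some formula $\varphi(\epsilon,x)$ is equivalent to $x=f(\epsilon)$ for all $\epsilon\in I$. To be given such a function, or to compute it, means to be given or to compute such a formula. Definable functions are effectively closed under sums, products and division by nowhere-zero functions. They include $e^{q\epsilon}$ for every rational $q$. Indeed, for positive integers $k,m$, the number $e^{k\epsilon/m}$ is the unique $z>0$ with $z^m=(e^\epsilon)^k$.

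Following [3], a *pseudo-polynomial* is a finite sum of terms $r\epsilon^ke^{q\epsilon}$ with $r,q\in\mathbb Q$ and $k\in\mathbb N$. A *pseudo-rational function* is a quotient $g/h$ of pseudo-polynomials in which $h$ has no zero on $(0,\infty)$. Pseudo-rational functions are closed under sums and products, and they are effectively definable.

## 5 Program syntax and semantics

We recall the language DiPWhile of [3]. Fix a finite set $\mathsf{DOM}\subseteq\mathbb Z$. A program has *finite variables*, which are Boolean or range over $\mathsf{DOM}$, and *numerical variables*, which are integer or real. Inputs and outputs are valuations of designated $\mathsf{DOM}$ variables.

An *integer expression* is affine in the integer variables, with integer coefficients. A *real expression* is affine in the real variables, with rational coefficients. In both cases the coefficients, including the constant term, are computed from the current values of the $\mathsf{DOM}$ variables.

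Statements carry distinct labels and are of five kinds.

1. **Finite assignments** give a finite variable a value computed from the finite variables.
2. **Finite draws** sample a $\mathsf{DOM}$ variable. A draw may use the exponential mechanism, with $\lambda$ a rational multiple of $\epsilon$ and computable rational scores. It may instead use a user-defined distribution, whose probabilities must be definable functions of $\epsilon$ that can be computed from the current $\mathsf{DOM}$ values. In both cases, therefore, the probabilities are effectively definable.
3. **Numerical assignments** give a numerical variable the value of an expression of its type, or a sample from $\mathsf{Lap}(a\epsilon,E)$ or $\mathsf{DLap}(a\epsilon,E)$. Here $a>0$ is a rational constant, and $E\in\mathsf{DOM}$ is computed from the $\mathsf{DOM}$ variables.
4. **Comparisons** store in a Boolean variable the truth value of $A\sim A'$. Here $\sim$ is one of $<,\le,=,\ge,>$, and $A,A'$ are both integer expressions or both real expressions.
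5. **Control statements** are `if`, `while` and `exit`. Guards depend only on finite variables.

The defining restriction is that *no numerical assignment occurs inside a `while` loop*. All other statements may.

The semantics is the usual one. Variables other than inputs start at $0$ or false, and each sampling statement uses fresh independent randomness. We write $\mathsf{Prob}(P_\epsilon(u)\in O)$ for the probability that the run on $u$ exits with an output in $O$. Programs in [3] are assumed to terminate almost surely; the proof below does not use this assumption.

## 6 Output probabilities of DiPWhile programs

We show that output probabilities are definable. We first write them as finite mixtures, and then compute the weights and the components.

### 6.1 Drawing the noise first

Number the Laplace statements of $P_\epsilon$ from $1$ to $n$, with the $k$ continuous ones first. Let $a_i\epsilon$ be the first parameter of statement $i$. Let $X=(X_1,\dots,X_n)$ have independent coordinates, with $X_i\sim\mathsf{Lap}(a_i\epsilon,0)$ for $i\le k$ and $X_i\sim\mathsf{DLap}(a_i\epsilon,0)$ for $i>k$.

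All affine functions below have rational coefficients. Given affine functions $f_1,\dots,f_m$ and a vector $\sigma\in\{-1,0,1\}^m$, the corresponding *cell* is
$$C_\sigma=\{x\in\mathbb R^k\times\mathbb Z^{n-k} : \operatorname{sign}f_j(x)=\sigma_j\text{ for all }j\}.$$

**Lemma 3.** *From $P_\epsilon$ one can compute affine functions $f_1,\dots,f_m$, and for each $\sigma$ a finite Markov chain $\mathcal D_\sigma$ with definable transition probabilities, such that for all $u$, $O$ and $\epsilon\in I$,*
$$\mathsf{Prob}(P_\epsilon(u)\in O)=\sum_\sigma\mathsf{Prob}(X\in C_\sigma)\,\rho_\sigma(\epsilon).\tag{2}$$
*Here $\rho_\sigma$ is the probability that $\mathcal D_\sigma$ reaches a set of states computable from $O$, starting in a state computable from $u$. Each $f_j$ involves only real coordinates or only integer coordinates, and $f_i(x)=x_i$ for $i\le n$.*

*Proof.* Control moves backwards only inside loops. So each numerical assignment is executed at most once, and those that are executed run in textual order.

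Draw $X$ before the run, and let Laplace statement $i$ assign $X_i+E$ instead of taking a sample with mean $E$. When that statement is reached, $X_i$ has not yet been read and is independent of the run so far. The distribution of runs is therefore unchanged.

Let a *state* consist of a label, a valuation of the finite variables, and a *log*. For each numerical assignment, the log holds either "not executed" or the values that the $\mathsf{DOM}$ variables had when it was executed. There are finitely many states.

Replaying the logged assignments in textual order expresses every numerical variable as an affine function of $X$. Real variables involve only real coordinates, and integer variables only integer ones. Hence, in a state whose label is a comparison, the test has the form $f(X)\sim0$ for an affine $f$ computable from the state. Let $f_1,\dots,f_m$ list the $n$ coordinate functions followed by all these functions $f$.

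In $\mathcal D_\sigma$, a state at a finite draw branches with the probabilities of that draw. A state at a comparison takes the outcome dictated by $\sigma$. A state at a numerical assignment updates its log. All other statements act deterministically on the label and the finite variables, and exit states are absorbing.

The finite draws use randomness independent of $X$. So, given $X=x$ for any $x\in C_\sigma$, the sequence of states of the run is exactly the chain $\mathcal D_\sigma$. It starts in the initial state for $u$, and the output lies in $O$ precisely when it reaches an exit state with output in $O$. Averaging over $X$ gives (2). ∎

### 6.2 Exponentials over polyhedra

Let $K$ be $\mathbb R$ or $\mathbb Z$. The symbol $\int$ denotes Lebesgue integration in the first case and summation in the second. A *polyhedron* in $K^n$ is the set of solutions in $K^n$ of finitely many strict or weak linear inequalities with rational coefficients.

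An affine function $\ell$ is *coercive* on $S$ if there are constants $c>0$ and $C$ with $\ell(x)\ge c\|x\|-C$ for all $x\in S$. In that case
$$J(S,\ell)=\int_S e^{-\epsilon\ell(x)}\,dx$$
is finite for every $\epsilon>0$. The algorithm below does not need to know $c$ or $C$.

**Lemma 4.** *If $\ell$ is coercive on a polyhedron $S\subseteq K^n$, then $J(S,\ell)$ is a pseudo-rational function of $\epsilon$, computable from $S$ and $\ell$.*

*Proof.* We use induction on $n$. For $n=0$, the value is $0$ or $e^{-\epsilon\ell}$. Let $n\ge1$.

*Case 1: some variable has a coefficient $a\neq0$ in $\ell$.* Call that variable $s$ and write $x=(y,s)$. Each inequality involving $s$ bounds it below or above by an affine function of $y$. If there is no lower bound, use $-\infty$, and if there is no upper bound, use $+\infty$.

When $K=\mathbb Z$, we first make the bounds integral. Let $N$ be a common denominator of their coefficients. Treat each residue class $r$ of $y$ modulo $N$ separately, substituting $Ny+r$ for $y$. This preserves $a$ and coercivity, and gives $y$ integer coefficients in every bound. Rounding the constant terms now puts each bound in the form $L(y)\le s$ or $s<U(y)$, with $L$ and $U$ integer-valued.

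For a lower bound $L$ and an upper bound $U$, let $T_{L,U}$ be the set of $y$ such that

- $y$ satisfies the inequalities that do not involve $s$;
- at $y$, $L$ is the largest lower bound and $U$ is the smallest upper bound, with ties going to the bound listed first;
- $L(y)<U(y)$.

These sets are disjoint polyhedra in $K^{n-1}$. Outside their union, the fibres of $S$ have measure zero. Over $y\in T_{L,U}$, the fibre is $\{s\in K: L(y)\le s<U(y)\}$, up to end-points when $K=\mathbb R$.

Put $\ell_L(y)=\ell(y,L(y))$ and $\ell_U(y)=\ell(y,U(y))$. The integral, or geometric sum, over the fibre is
$$\frac{e^{-\epsilon\ell_L(y)}-e^{-\epsilon\ell_U(y)}}{D},\qquad D=\begin{cases}a\epsilon&\text{if }K=\mathbb R,\\ 1-e^{-a\epsilon}&\text{if }K=\mathbb Z.\end{cases}$$
An infinite end-point contributes $0$, because coercivity makes $\ell$ tend to $+\infty$ along an unbounded fibre. A finite end-point lies within distance $1$ of a point of the fibre, so the corresponding function $\ell_L$ or $\ell_U$ is coercive on $T_{L,U}$. Omitting the terms for infinite end-points, we obtain
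$$J(S,\ell)=\frac1D\sum_{L,U}\bigl(J(T_{L,U},\ell_L)-J(T_{L,U},\ell_U)\bigr).$$
The induction hypothesis applies to each term, and $D$ has no zero on $(0,\infty)$.

*Case 2: $\ell$ is a constant.* Coercivity forces $S$ to be bounded, and $J(S,\ell)=|S|\,e^{-\epsilon\ell}$, where $|S|=\int_S1$. It remains to compute $|S|$ and show that it is rational.

Since $S$ is bounded, the function $x_1$ is coercive on it. Case 1 therefore computes pseudo-polynomials $g,h$ with $J(S,x_1)=g/h$, and this quotient tends to $|S|$ as $\epsilon\to0^+$. Both $g$ and $h$ are entire functions with computable rational derivatives at $0$, and $h$ is not identically zero. Find the least $j$ with $h^{(j)}(0)\ne0$. Because the limit is finite, $|S|=g^{(j)}(0)/h^{(j)}(0)$. ∎

### 6.3 Reachability in parametrized chains

**Lemma 5.** *In a finite Markov chain with given definable transition probabilities $p_{ss'}(\epsilon)$, the probability of reaching a set $G$ from a state $s_0$ is effectively definable.*

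*Proof.* Consider the nonnegative solutions $(y_s)$ of
$$y_s=1\quad(s\in G),\qquad y_s=\sum_{s'}p_{ss'}(\epsilon)\,y_{s'}\quad(s\notin G).$$
The reachability probabilities form one such solution. By induction on $j$, every such solution bounds from above the probabilities of reaching $G$ within $j$ steps. So the required probability is the least value of $y_{s_0}$ over all nonnegative solutions. This description is a formula. ∎

We can now evaluate (2).

**Theorem 6.** *For a DiPWhile program $P_\epsilon$, an input $u$ and a set $O$ of outputs, the function $\epsilon\mapsto\mathsf{Prob}(P_\epsilon(u)\in O)$ is effectively definable.*

*Proof.* Lemma 5 handles each $\rho_\sigma$ in (2). Each cell $C_\sigma$ is a product $S\times S'$ of polyhedra $S\subseteq\mathbb R^k$ and $S'\subseteq\mathbb Z^{n-k}$, and on it $|x_i|=\sigma_ix_i$. The functions $\ell=\sum_{i\le k}a_i\sigma_ix_i$ and $\ell'=\sum_{i>k}a_i\sigma_ix_i$ are thus coercive on $S$ and $S'$ respectively, and
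$$\mathsf{Prob}(X\in C_\sigma)=\kappa\,J(S,\ell)\,J(S',\ell'),\qquad\kappa=\prod_{i\le k}\frac{a_i\epsilon}{2}\prod_{i>k}\frac{1-e^{-a_i\epsilon}}{1+e^{-a_i\epsilon}}.$$
By Lemma 4, this is a computable pseudo-rational function. ∎

## 7 Checking differential privacy for DiPWhile programs

**Theorem 7** (Barthe et al. [3]). *The Differential Privacy and Fixed Parameter Differential Privacy problems are decidable for DiPWhile programs, rational $t>0$ and definable $\delta$. When privacy fails, a counter-example can be computed.*

The value $\epsilon_0$ in the counter-example is returned either as a rational number or as the least solution of an explicit formula. In the second case it can be computed to any precision.

*Proof.* Fix $(u,u')\in\Phi$ and $O\subseteq\mathcal V$, and let $W$ be the set of $\epsilon\in I$ that satisfy (1). Theorem 6 yields a formula for $W$, and Theorem 2 decides whether $W$ is empty. Privacy holds exactly when $W$ is empty for each of the finitely many triples $(u,u',O)$. This proves decidability.

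For the counter-example, try the triples in order of increasing $|O|$ and stop at the first nonempty $W$. If $\delta$ is identically $0$, a violation for $O$ implies a violation for one of its elements, so the set found is a singleton.

It remains to find a point of $W$. Apply Tarski's theorem, treating $e^\epsilon$ as a variable. This describes $W$ by the signs of finitely many polynomials in $\epsilon$ and $e^\epsilon$. Let $g$ be the product of those that are not identically zero, a property that Theorem 2 can test. Now use Theorem 2 to ask whether $g$ is nonzero at some point of $W$.

- If so, all the signs are constant near that point, and $W$ contains a rational number. We find one by enumerating the rationals and testing each.
- If not, $W$ consists of positive zeros of the nonzero entire function $g$. Every bounded interval contains only finitely many of these, so $W$ has a least element $\epsilon_0$. For rational $r$, we have $\epsilon_0\le r$ exactly when $W$ meets $(0,r]$. This is decidable, so bisection computes $\epsilon_0$. ∎

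**Remark.** The appeal to Theorem 2, which [3] also makes, reflects the generality of the statement. Take the program that outputs its one input bit, with the two inputs adjacent. Given a formula $\varphi(\epsilon)$, let $\delta$ be $0$ where $\varphi$ holds and $1$ elsewhere. Privacy fails exactly at the positive solutions of $\varphi$. Theorem 7 therefore implies Theorem 2 for positive $\epsilon$, already for a program with no randomness. Choosing $\varphi$ to be $e^\epsilon=2$ shows that $\epsilon_0$ cannot always be rational.

### 7.1 Comparing integers with reals

The following extension is not needed for Theorem 7.

**Corollary 8.** *Theorem 7 remains true if real expressions may also contain integer variables, so that integers can be compared with reals. Numerical assignments must still lie outside loops.*

*Proof.* Lemma 3 holds as before, except that an $f_j$ may involve both kinds of coordinates. We only need to recompute $\mathsf{Prob}(X\in C_\sigma)$.

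Write $x=z+\theta$, with $z\in\mathbb Z^n$ and $\theta\in[0,1)^k$ padded with zeros. Scale each $f_j$ by a positive integer so that its coefficients are integers. Then $f_j(x)=f_j(z)+g_j(\theta)$, where $f_j(z)$ is an integer and $g_j$ is the linear part of $f_j$.

Partition the cube $[0,1)^k$ into finitely many nonempty polyhedra $Q$. On each of them, every $g_j$ should either equal a fixed integer $p$ or lie in a fixed interval $(p,p+1)$. This can be done effectively, since each $g_j$ is bounded on the cube and emptiness is decidable. For $\theta\in Q$, the sign of $f_j(x)$ is that of $f_j(z)+p$ or of $f_j(z)+p+\frac12$, respectively.

So $C_\sigma$ is a disjoint union of sets $S_Q+Q$, where $S_Q\subseteq\mathbb Z^n$ is a polyhedron. The linear function $\ell=\sum_ia_i\sigma_ix_i$ is coercive on $Q$, which is bounded. It is also coercive on $S_Q$, which lies within bounded distance of $C_\sigma$. Hence
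$$\mathsf{Prob}(X\in C_\sigma)=\kappa\sum_QJ(S_Q,\ell)\,J(Q,\ell),$$
and Lemma 4 applies. The rest of the proof is unchanged. ∎

## 8 Related work

The closest work is [3]. The language, the theorem, the notion of pseudo-rational function and the reduction to Theorem 2 all come from there. So does the idea of recording numerical variables symbolically. The two proofs differ as follows.

| Step | Proof in [3] | This paper |
|---|---|---|
| Finite-state semantics | Chain of conditional probabilities, with an equivalence theorem | Conditioning once on the noise (Lemma 3) |
| Discrete noise | Quoted decomposition into simple linear sets | Lemma 4 |
| Continuous noise | Quoted decomposition into repetitive polyhedra, then an induction on polynomial-exponential terms | Lemma 4 again |
| Loops | Disjunction over all possible transition graphs | Least nonnegative solution (Lemma 5) |

We know of no other proof of Theorem 7. Barthe, Chadha, Krogmeier, Sistla and Viswanathan [4] extend the Markov chain encoding of [3] to study accuracy. Bhusal, Chadha, Sistla and Viswanathan [7] write the output probabilities of loop-free programs as sums of integrals over paths. They approximate these integrals at a fixed $\epsilon$, which allows them to treat Gaussian noise.

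Closed forms for exponential sums and integrals over rational polyhedra are classical; see Brion [8], Barvinok [5] and the survey [6]. Two ideas in Lemma 4 come from that literature: reducing an exponential integral to the boundary, and recovering a volume or a point count as a limit. Splitting according to the tightest bounds is Fourier–Motzkin elimination. Schechter [16] uses it for integration, and Pugh [15] uses it, together with residue classes, for summation. Mixed sums and integrals like those of Corollary 8 are studied in depth by Baldoni, Berline, Köppe and Vergne [2].

Drawing the noise early is the principle of deferred decisions [13], used in reverse. The description of reachability in Lemma 5 is standard [1, 14]. Our contribution is to combine these tools into a short, complete argument in which one induction covers both kinds of noise.

## 9 Conclusions

A DiPWhile program is a finite mixture of finite Markov chains, and the weights of the mixture follow from repeated use of a one-variable formula. This suffices to decide differential privacy for definable error parameters, with or without comparisons between integers and reals. The argument depends on a fixed bound on the number of numerical assignments in a run. Some restriction of this kind is needed, since allowing arbitrary numerical assignments in loops makes the problem undecidable [3].
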